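# A Short Proof that Weighted-Edge Matching De-anonymizes Almost All Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Wu, Hu, Fu and Wang state that, in social networks with overlapping communities, the minimizer of the weighted-edge matching problem (WEMP) mismatches a vanishing fraction of users whenever four conditions hold. As printed, this is false: the conditions admit almost empty and almost complete networks in which every estimator fails. We add one hypothesis, a range for the edge probabilities, and show that neither end of this range can be relaxed. Within the range we prove the conclusion from only two of the four conditions. The proof bounds the probability of each possible set of errors by applying the Cauchy–Schwarz inequality twice to a likelihood ratio. The same bound serves sparse, dense and inhomogeneous networks, and it needs no cycle decomposition, generating function or core.

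## I. Introduction

Deleting names from a social network need not protect its users, because an adversary can align it with a second network in which the names are known. In the standard model, both networks are edge samples of one hidden network. Fu et al. [1] give the hidden network overlapping communities and choose the alignment that minimizes a weighted count of mismatched edges. Their main guarantee, Theorem 3 of [1], says that this alignment is correct on all but $o(n)$ of the $n$ users.

Three difficulties remain. (i) The proof in [1] computes expectations as if the minimizer were fixed, although it depends on the networks. (ii) The rigorous results nearby treat homogeneous networks, other estimators or higher degrees, and they use more machinery. (iii) The statement itself has counterexamples. Our contributions address these in turn.

**1. Analytically,** we bound the probability that a given set of users is the set of errors. The bound holds for all values of the parameters (Lemma 2).

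**2. Algorithmically,** we deduce that every community-preserving minimizer of WEMP has vanishing relative error (Theorem 1). Average degrees may grow arbitrarily slowly.

**3. Conversely,** we show that the printed theorem fails beyond either end of our range (Proposition 1). What we prove is therefore a corrected statement, and some correction is unavoidable.

The complete proof consists of Lemmas 1–3 and Theorem 1. It relies on no result from the literature on graph matching.

## II. Related Works

Pedarsani and Grossglauser [2] introduced the sampling model, and Cullina and Kiyavash [3] sharpened its exact recovery threshold using generating functions over cycles. Onaran, Garg and Erkip [4] added communities. The weights of WEMP and their interpretation through likelihood are due to them. They handle dependence by three-coloring the cycles of node pairs, and obtain exact recovery for two communities at logarithmic degree.

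For recovery of all but $o(n)$ nodes, Cullina, Kiyavash, Mittal and Poor [5] found the threshold in sparse Erdős–Rényi graphs using $k$-cores. Shirani, Garg and Erkip [6] studied a typicality-based estimator, also with communities. Rácz and Sridhar [7] and Vassaux [8] treated sparse inhomogeneous graphs through $k$-cores and balanced loads, respectively. None of these estimators is the minimizer of WEMP.

The closest argument is that of Wu, Xu and Yu [9], who analyze maximum likelihood in the Erdős–Rényi case. They decompose a permutation into edge orbits, compute the moment generating function of each orbit, and combine separate tail bounds for the true and false mappings. This gives sharp constants, which we do not seek. We take from them the idea of grouping mappings by their set of errors.

Our other ingredients are also classical. Raising a union bound to a fractional power is Gallager's method [10]. Products of likelihood ratios along paths are known to have mean one; see, for example, [11, Lemma 2]. The second step of our Lemma 2 is an instance of Finner's inequality [12], which we prove directly. Our contribution is to combine these so that no orbit computation or separate tail bound is needed.

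## III. Preliminaries

Logarithms are natural, and "whp" means with probability tending to $1$ as $n\to\infty$. All parameters may depend on $n$. A *pair* is a two-element subset of $V=\{1,\dots,n\}$. A permutation $\pi$ sends the pair $e=\{i,j\}$ to $\pi e=\{\pi(i),\pi(j)\}$.

**Lemma 1.** *Let $0<\lambda\le 1/2$ and $\phi(x)=1-\lambda+\lambda x-x^\lambda$. Then $\phi\ge0$ on $(0,\infty)$, and $\phi(x)\ge\lambda(1-x)^2/4$ on $(0,1]$.*

*Proof.* We have $\phi(1)=\phi'(1)=0$. The second derivative $\lambda(1-\lambda)x^{\lambda-2}$ is positive, and is at least $\lambda/2$ on $(0,1]$. ∎

## IV. Models and Definitions

### A. Social Network Model

Each node $i$ has a *community representation* $C_i$, which lists the communities containing it. We condition on these lists. The underlying network $G$ contains each pair $e=\{i,j\}$ independently, with a probability $p_e\in(0,1)$ determined by $C_i$ and $C_j$.

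The networks $G_1$ and $G_2$ retain each edge of $G$ independently, with probabilities $s_1,s_2\in(0,1)$. Then $G_2$ is relabeled by the true mapping $\pi_0$, which is independent of the edges. Let $A_e$ and $B_e$ be the edge indicators of $G_1$ and $G_2$. Put
$$s=\min(s_1,s_2),\qquad \beta=(1-s_1)(1-s_2),\qquad \mu=\frac{s_1(1-s_2)+s_2(1-s_1)}{s}.$$

Let $\Gamma$ be the group of permutations with $C_{\pi(i)}=C_i$ for all $i$. Thus $p_{\pi e}=p_e$ for $\pi\in\Gamma$.

### B. Weighted-Edge Matching

**Definition 1 (WEMP).** A solution of WEMP is a minimizer $\tilde\pi$ of
$$F(\pi)=2\sum_e w_e\,|A_e-B_{\pi e}|,\qquad w_e=\log\frac{1-p_e+p_e\beta}{p_e\beta}.$$

On $\Gamma$, this is the objective $\|\hat{\mathbf A}-\mathbf\Pi\hat{\mathbf B}\mathbf\Pi^T\|_F^2$ of [1]. The minimum may be taken over $\Gamma$ or over all permutations.

**Definition 2 (Mapping error).** Let $d(\pi,\pi_0)$ count the nodes on which $\pi$ and $\pi_0$ differ. The relative node mapping error (NME) is
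$$r=\frac{\|\tilde{\mathbf\Pi}-\mathbf\Pi_0\|_F^2}{\|\mathbf\Pi_0\|_F^2}=\frac{2d(\tilde\pi,\pi_0)}{n}.$$

The constants in Theorem 3 of [1] are $K=2s\min_e w_ep_e$ and $L=(2\max(s_1,s_2)\max_e w_ep_e)^2$. Its conditions are:

- **(C1)** $L/K=o(1)$.
- **(C2)** $F(\pi_0)/F(\tilde\pi)=\Omega(1)$. The proof in [1] uses this in the form $F(\pi_0)\le\tilde cF(\tilde\pi)$, with $\tilde c$ constant.
- **(C3)** $F(\pi_0)=o(Kn^2)$.
- **(C4)** $\pi_0,\tilde\pi\in\Gamma$.

The theorem asserts that $r\to0$ and that $r$ is bounded in terms of $F(\tilde\pi)$. Its proof gives this bound as
$$r\le\frac{4\tilde c}{Kn^2}F(\tilde\pi)+\frac{2L}{K}.\tag{1}$$
We read (C3) in probability, which also covers reading it almost surely or in expectation. In (C4), it suffices that $\tilde\pi\in\Gamma$ whp.

**Definition 3 (Range condition).** Fix a constant $c>0$ and any sequence $\omega_n\to\infty$. Call a pair *regular* if
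$$\frac{\omega_n}{ns}\le p_e\le1-c\sqrt{\frac{\log n}{n}}.\tag{2}$$
Condition **(R)** says that all but $o(n)$ nodes lie in at least $cn$ regular pairs. The remaining nodes are *exceptional*.

## V. Analytical Aspect: The Probability of an Error Set

In this section and the next, $\pi_0\in\Gamma$. Relabeling $G_2$ by $\pi_0^{-1}$, we may assume that $\pi_0=\mathrm{id}$. The vectors $(A_e,B_e)$ are then independent, with laws
$$\begin{aligned}P_e(1,1)&=p_es_1s_2, & P_e(1,0)&=p_es_1(1-s_2),\\ P_e(0,1)&=p_e(1-s_1)s_2, & P_e(0,0)&=1-p_e+p_e\beta.\end{aligned}$$
Let $Q_e$ be the product of the marginals of $P_e$, and let $\Lambda_e=P_e/Q_e$. For $0<\lambda\le1/2$, define
$$h_e=1-\mathbb E\,\Lambda_e(A_e,B_e)^{-\lambda}=\sum_{a,b}P_e(a,b)\,\phi\!\left(\frac{Q_e(a,b)}{P_e(a,b)}\right),\qquad H_i=\sum_{e\ni i}h_e.\tag{3}$$
Every term in these sums is nonnegative by Lemma 1.

**Lemma 2.** *For $S\subseteq V$, let $\mathcal B_S$ be the event that some $\pi\in\Gamma$ moves exactly the nodes of $S$ and satisfies $F(\pi)\le F(\mathrm{id})$. Then*
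$$\Pr(\mathcal B_S)\le\prod_{i\in S}(2n)^\lambda\exp(-H_i/4).$$

*Proof.* Let $M$ be the set of pairs meeting $S$. Throughout, $\pi$ ranges over the members of $\Gamma$ that move exactly $S$. Put
$$X=\prod_{e\in M}\Lambda_e(A_e,B_e),\qquad Y_\pi=\prod_{e\in M}\Lambda_e(A_e,B_{\pi e}).$$
The proof has three parts.

**1. From cost to likelihood.** The weight $w_e$ equals the log odds ratio $\log\frac{P_e(0,0)P_e(1,1)}{P_e(0,1)P_e(1,0)}$. Hence
$$\log\Lambda_e(a,b)=u_e(a)+v_e(b)-\tfrac12w_e|a-b|$$
for functions $u_e,v_e$ that depend on $e$ only through $p_e$. Since $v_{\pi e}=v_e$, summing over all pairs shows that $\sum_e\log\Lambda_e(A_e,B_{\pi e})+F(\pi)/4$ has the same value at $\pi$ as at the identity. Pairs outside $M$ are fixed by $\pi$. So $F(\pi)\le F(\mathrm{id})$ implies $Y_\pi\ge X$.

**2. Upper bound on $\mathbb E\sqrt{Y_\pi}$.** Order the pairs arbitrarily. Write $Y_\pi=Y^+Y^-Y^0$, collecting the factors with $\pi e>e$, $\pi e<e$ and $\pi e=e$, respectively.

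Let $e$ be the smallest pair indexing a factor of $Y^+$. Then $A_e$ occurs only in that factor. The variable $B_e$ does not occur in $Y^+$ at all, since every index $f$ has $\pi f>f\ge e$. Averaging over $A_e$ therefore removes the factor, because $\mathbb E\Lambda_e(A_e,b)=1$ for each $b$. Repeating gives $\mathbb EY^+=1$. Starting from the largest pair gives $\mathbb EY^-=1$.

A pair of $M$ fixed by $\pi$ has its two ends swapped, so there are at most $|S|/2$ such pairs. The factor of such a pair is independent of all the other factors, and has mean
$$\sum_{a,b}\frac{P_e(a,b)^2}{Q_e(a,b)}\le\sum_{a,b}\frac{P_e(a,b)}{\Pr(A_e=a)}=2.$$
By Cauchy–Schwarz,
$$\mathbb E\sqrt{Y_\pi}\le\big(\mathbb EY^+\cdot\mathbb E[Y^-Y^0]\big)^{1/2}\le2^{|S|/4}.$$

**3. Upper bound on $\Pr(\mathcal B_S)$.** Let $Z=\sum_\pi\sqrt{Y_\pi}$. The sum has at most $n^{|S|}$ terms, so $\mathbb EZ\le(2n)^{|S|}$. On $\mathcal B_S$ we have $Z\ge\sqrt X$. By Cauchy–Schwarz, and then Jensen's inequality with $2\lambda\le1$,
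$$\Pr(\mathcal B_S)\le\mathbb E\big[Z^\lambda X^{-\lambda/2}\big]\le\big(\mathbb EZ^{2\lambda}\cdot\mathbb EX^{-\lambda}\big)^{1/2}\le(2n)^{\lambda|S|}\prod_{e\in M}(1-h_e)^{1/2}.$$
Finally, $1-h_e\le\exp(-h_e)$ and $\sum_{e\in M}h_e\ge\frac12\sum_{i\in S}H_i$. ∎

## VI. Algorithmic Aspect: The NME of Weighted-Edge Matching

It remains to show that the $H_i$ are large. We first record the only consequence of (C3) that we need.

**Lemma 3.** *Conditions (C3) and (R) imply $s_1,s_2\to1$.*

*Proof.* For large $n$ there are $m\ge cn^2/3$ regular pairs. Let $T$ be the average of $|A_e-B_e|/(sp_e)$ over them. Since $2w_e\ge K/(sp_e)$, we have $F(\mathrm{id})\ge KmT$. Thus $T\to0$ in probability.

The averaged terms are independent, have mean $\mu$, and lie in $[0,n/\omega_n]$. Hence $\operatorname{Var}T\le\mu n/(m\omega_n)=o(\mu)$. If $\mu$ stayed bounded away from $0$ along a subsequence, Chebyshev's inequality would give $T\ge\mu/2$ whp there. So $\mu\to0$, and $2-s_1-s_2\le\mu$ finishes the proof. ∎

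**Theorem 1.** *Assume (C3), (C4) and (R), and let ties in WEMP be broken arbitrarily.*

*(a) The relative NME $r$ tends to $0$ in probability. In particular, (1) holds whp up to an additive $o(1)$.*

*(b) If no node is exceptional and $\omega_n\ge448c^{-1}\log n$, then $\tilde\pi=\pi_0$ whp. In particular, (1) holds whp as printed.*

*Proof.* By Lemma 3, $\beta\to0$ and we may assume $s_1s_2\ge1/2$. Whenever $\tilde\pi\in\Gamma$ errs exactly on $S$, the event $\mathcal B_S$ occurs.

**1. Lower bound on $h_e$.** Let $e$ be regular, and write $p=p_e$ and $q=1-p$. The $(1,1)$ term of (3) gives
$$h_e\ge\tfrac12\,p\,\phi(p),\qquad\text{so}\qquad h_e\ge\lambda p/32\ \text{ if }p\le\tfrac12.\tag{4}$$

For $p>1/2$ we use the $(0,0)$ term. Here $P_e(0,0)-Q_e(0,0)=s_1s_2pq\ge q/4$ and $P_e(0,0)\le q+\beta$. Also $q\ge q_0:=c\sqrt{(\log n)/n}$, and $q^2/(q+\beta)$ increases with $q$. Lemma 1 gives
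$$h_e\ge\frac{\lambda q^2}{64(q+\beta)}\ge\gamma_n\frac{\lambda\log n}{n},\qquad\text{where }\ \gamma_n=\frac{c^2}{64(q_0+\beta)}\to\infty.\tag{5}$$

**2. Proof of (a).** Take $\lambda=1/\log n$, so that $(2n)^\lambda\le6$. For $p\le n^{-1/2}$ and large $n$, we have $\phi(p)\ge1-\lambda-\exp(-1/2)\ge1/4$. By (4) and (5), every regular pair satisfies
$$nh_e\ge\begin{cases}\omega_n/8, & p\le n^{-1/2},\\ \sqrt n/(32\log n), & n^{-1/2}<p\le1/2,\\ \gamma_n, & p>1/2.\end{cases}$$
So the minimum $H$ of $H_i$ over non-exceptional nodes tends to infinity.

Fix $\varepsilon>0$. For large $n$, a set of at least $\varepsilon n$ nodes contains at least $\varepsilon n/2$ non-exceptional ones. Lemma 2 gives
$$\sum_{|S|\ge\varepsilon n}\Pr(\mathcal B_S)\le2^n\,6^n\exp(-\varepsilon nH/8)\to0.$$

**3. Proof of (b).** Take $\lambda=1/2$. By (4) and (5), $H_i\ge7\log n$ for every $i$ once $n$ is large. Lemma 2 gives
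$$\sum_{S\ne\emptyset}\Pr(\mathcal B_S)\le\big(1+\sqrt2\,n^{-5/4}\big)^n-1\to0.\qquad∎$$

**Remark (the effect of overlapping communities).** Suppose that $m_i$ nodes have the representation $C_i$. At most $\prod_{i\in S}m_i$ members of $\Gamma$ move exactly $S$. Thus Lemma 2 holds with $(2m_i)^\lambda$ in place of $(2n)^\lambda$. Overlap helps the adversary by splitting the users into smaller classes.

## VII. Limits of the Original Statements

Nothing in this section is needed for Theorem 1.

### A. The Range Cannot Be Widened

An *estimator* is any rule, possibly randomized, that produces a mapping from the observed networks and the parameters. Solving WEMP is one such rule.

**Proposition 1.** *Let all nodes have the same representation, so that $p_e=p$, and let $\pi_0$ be uniform. In each case below there are $s_1,s_2\to1$ for which (C1)–(C4) hold, with $F(\tilde\pi)\le F(\pi_0)\le4F(\tilde\pi)$ whp, and for which the following is true.*

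*(a) If $np\le\frac14\log n$, every estimator errs whp on at least $\frac12n\exp(-np)$ nodes, and (1) fails whp.*

*(b) If $n(1-p)^2=o(\log n)$, every estimator errs whp on at least $n/2$ nodes.*

*Proof.* We use two standard obstructions: isolated nodes, as in [3], [5], and a second moment bound.

Condition (C4) is automatic. Put $N=\binom n2$ and $w=w_e$. Then $\mathbb EF(\pi_0)=NK\mu$, so $s_1,s_2\to1$ gives (C3). It also gives $L/K\sim2wp$. Let $D$ be the number of edges of $G_1$ minus that of $G_2$. Every mapping has $F(\pi)\ge2wD$.

**1. Almost empty networks.** Take $s_1=1-n^{-3}$ and $s_2=1-n^{-1/2}$. Since $w\le\log(1/(p\beta))$, we get $L/K=O(n^{-1}\log^2n)$, which gives (C1). Whp $G_1=G$, and then $F(\pi_0)=2wD=F(\tilde\pi)$.

Let $J$ be the set of isolated nodes of $G$. We have
$$\mathbb E|J|\sim n\exp(-np)\ge n^{3/4},\qquad \mathbb E\big[|J|(|J|-1)\big]\le\frac{(\mathbb E|J|)^2}{1-p}.$$
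By Chebyshev's inequality, $|J|=(1+o(1))\,n\exp(-np)$ whp.

Condition on $G$, on both samples before relabeling, and on $\pi_0$ outside $J$. This determines the observed networks, while $\pi_0$ on $J$ remains a uniform bijection onto the unused labels. An estimator therefore matches at most one node of $J$ on average. Markov's inequality gives the stated number of errors.

In particular, $r\ge n^{-1/4}$ whp. But $\mu=O(n^{-1/2})$, so for any fixed $\tilde c$ the right side of (1) is at most $n^{-1/3}$ whp.

**2. Almost complete networks.** Put $q=1-p$ and
$$t=\big(nq^2/\log n+n^{-1/2}\big)^{1/4}\to0,\qquad s_1=1-t,\qquad s_2=1-2t.$$
Then $\beta=2t^2\ge n^{-1/4}$, so $w=\log(1+q/(p\beta))\to0$, which gives (C1). The variable $D$ has mean $Npt$, and $F(\pi_0)/(2w)$ has mean at most $3Npt$. Both have variance at most $N=o(N^2t^2)$. Hence $F(\pi_0)\le4F(\tilde\pi)$ whp.

Let $\mathbb P$ be the law of $(\pi_0,A,B)$, and let $\mathbb Q$ make these three independent with the same marginals. Each entry of $P_e-Q_e$ equals $\pm s_1s_2pq$, so
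$$\sum_{a,b}\frac{P_e(a,b)^2}{Q_e(a,b)}=1+\frac{s_1s_2q^2}{(1-ps_1)(1-ps_2)}\le1+\frac{q^2}{\beta}.$$
Let $\mathcal E$ be the event that the estimator is correct on at least $k=\lceil n/2\rceil$ nodes. A union bound gives $\mathbb Q(\mathcal E)\le\binom nk(n-k)!/n!=1/k!$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E)^2\le\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]\,\mathbb Q(\mathcal E)\le\frac{\exp(Nq^2/\beta)}{k!}\le\frac{\exp(t^2n\log n)}{k!}\to0.\qquad∎$$

Thus, in (2), $\omega_n$ cannot be replaced by a constant, and $c$ cannot be replaced by a sequence tending to $0$. The logarithmic order in Theorem 1(b) is also necessary for (1). We do not claim that (R) is necessary in each individual model. If all representations are distinct, for example, (C4) alone forces $r=0$.

### B. The Approximation Ratio

Theorem 2 of [1] gives a second guarantee. It says that, in an average case, $\tilde\pi$ attains more than half the maximum of
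$$g(\pi)=\sum_\sigma2d(\pi,\sigma)f(\sigma),\qquad f(\sigma)=\|\mathbf W\circ(\mathbf\Sigma\mathbf A-\mathbf B\mathbf\Sigma)\|_F^2.$$
Here $\sigma$ runs over all permutations, $\mathbf\Sigma$ is its matrix, $\mathbf W_{ij}=\sqrt{w_{ij}}$, and $\circ$ is the entrywise product. For $n\ge7$, the next proposition gives a better ratio for every mapping. That guarantee therefore says nothing about the accuracy of WEMP.

**Proposition 2.** *For all networks and every permutation $\pi$, we have $g(\pi)\ge(1-3/n)\max g$.*

*Proof.* The $(i,j)$ entry of $\mathbf\Sigma\mathbf A-\mathbf B\mathbf\Sigma$ depends only on $\sigma(i)$ and $\sigma^{-1}(j)$. So $f$ is a nonnegative combination of indicators of events that prescribe at most two values of $\sigma$. Given such an event, a uniform $\sigma$ agrees with $\pi$ on at most $2+1$ nodes on average. Hence $2(n-3)\sum_\sigma f(\sigma)\le g(\pi)\le2n\sum_\sigma f(\sigma)$ for every $\pi$. ∎

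## VIII. Conclusion

The vanishing-error theorem of [1] holds once almost empty and almost complete networks are excluded, and its first two conditions can then be dropped. One product bound on error sets gives both vanishing relative error and exact recovery. These results concern the minimizer of WEMP. We make no claim that it can be computed efficiently.

## References

[1] L. Fu, X. Wu, Z. Hu, X. Fu and X. Wang, "De-anonymizing social networks with overlapping community structure," arXiv:1712.04282, 2017. All statements quoted here refer to this version.

[2] P. Pedarsani and M. Grossglauser, "On the privacy of anonymized networks," *Proc. ACM SIGKDD*, pp. 1235–1243, 2011.

[3] D. Cullina and N. Kiyavash, "Improved achievability and converse bounds for Erdős–Rényi graph matching," *Proc. ACM SIGMETRICS*, 2016. arXiv:1602.01042.

[4] E. Onaran, S. Garg and E. Erkip, "Optimal de-anonymization in random graphs with community structure," *Proc. Asilomar Conference*, pp. 709–713, 2016. arXiv:1602.01409.

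[5] D. Cullina, N. Kiyavash, P. Mittal and H. V. Poor, "Partial recovery of Erdős–Rényi graph alignment via $k$-core alignment," *Proc. ACM SIGMETRICS*, 2020.

[6] F. Shirani, S. Garg and E. Erkip, "A concentration of measure approach to correlated graph matching," *IEEE J. Sel. Areas Inf. Theory*, 2(1):338–351, 2021.

[7] M. Z. Rácz and A. Sridhar, "Matching correlated inhomogeneous random graphs using the $k$-core estimator," arXiv:2302.05407, 2023.

[8] L. Vassaux, "Graph alignment in sparse inhomogeneous models via self-overlap," arXiv:2607.14948, 2026.

[9] Y. Wu, J. Xu and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," *IEEE Trans. Inf. Theory*, 68(8):5391–5417, 2022.

[10] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, 11(1):3–18, 1965.

[11] D. Huang and P. Yang, "Sample complexity of correlation detection in Erdős–Rényi graphs," arXiv:2601.13966, 2026.

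[12] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, 20(4):1893–1901, 1992.
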